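\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bmd}{bm}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Exact Regularization in Optimal Transport DRO]{Exact Regularization in Optimal Transport DRO: Vector Responses, Arbitrary Criteria, and the Mahalanobis Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blanchet, Kang, Zhang and Murthy (2017) proved that distributionally robust optimization (DRO) with a Mahalanobis transport cost reproduces adaptively regularized square-root and logistic regression. We extend their regression identity to any number of responses. With two or more responses, we show that an identity of this kind holds for Mahalanobis costs and for no other finite lower semicontinuous cost. For any squared norm, we identify the best approximation factor as a Banach--Mazur distance. We then determine, for every norm, every transport order $1<p<\infty$ and every number of responses, all continuous functionals of the residual distribution for which DRO equals regularization. For $p=1$ we determine all convex ones.
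\end{abstract}
\maketitle

\section{Introduction}

In a linear model with predictors $X\in\R^d$ and responses $Y\in\R^k$, a distributionally robust estimator solves
\begin{equation}\label{DRO}
\min_{B\in\R^{d\times k}}\ \sup_{P:\,D_c(P,P_n)\le\delta}\rho_P(Y-B^TX).
\end{equation}
Here $P_n$ is the empirical measure of the data, and $D_c$ is the optimal transport discrepancy generated by a cost $c$ for moving the predictors. The \emph{criterion} $\rho_P(\cdot)$ is a functional of the law of the residual under $P$. We write
\[
G(B,\delta;P_n)=\sup_{P:\,D_c(P,P_n)\le\delta}\rho_P(Y-B^TX)-\rho_{P_n}(Y-B^TX).
\]
We call the pair $(\rho,c)$ \emph{exact} if there is a finite function $R$ such that
\begin{equation}\label{Exact}
G(B,\delta;P_n)=R(B,\delta)\quad\text{for all data sets, all $B$ and all $\delta>0$.}
\end{equation}
For an exact pair, \eqref{DRO} is the problem of minimizing the empirical criterion plus the penalty $R$, with or without constraints on $B$.

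Theorem 1 of Blanchet, Kang, Zhang and Murthy (2017) provides two exact pairs with $k=1$. Let $\Lambda$ be positive definite and $\|x\|_\Lambda=(x^T\Lambda x)^{1/2}$. The root mean squared error with cost $\|x-x'\|_\Lambda^2$ has penalty $\sqrt\delta\,\|\beta\|_{\Lambda^{-1}}$. The logistic loss with cost $\|x-x'\|_\Lambda$ has penalty $\delta\|\beta\|_{\Lambda^{-1}}$. (Their statement refers to the squared cost in both cases. We read the logistic case with the unsquared cost, which is the one used in their proof.)

Much more is now known for a single response. Other norms and Lipschitz losses are treated by Blanchet, Kang and Murthy (2019), Shafieezadeh-Abadeh et al.\ (2019) and Gao et al.\ (2024). Chu et al.\ (2024) give sufficient conditions for general costs, and Righi (2024) studies worst-case convex risk measures through their dual representation. The work closest to ours is Wu et al.\ (2022). They find all convex losses whose expectation is exact for $p>1$, and all nonnegative convex Lipschitz losses whose $L^p$ norm is exact. They also prove exactness for several families of risk measures. Zhang et al.\ (2026) show that, for $p>1$, quantile regression is essentially the only exact model among location-adjusted convex expected losses. These converse results concern a scalar residual and a criterion of a prescribed form. For several responses and $p=1$, Chen and Paschalidis (2020) obtain regularized upper bounds, and Sotudian et al.\ (2021) an exact formula for a norm loss.

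Our results remove both restrictions.

Theorem \ref{Thm-Cost} concerns the multivariate square-root criterion of van de Geer and Stucky (2016) and Molstad (2022), which for $k=1$ is the root mean squared error. We show that it is exact for Mahalanobis costs for every $k$. When $k\ge2$ it is exact for no other cost, even if one allows costs that are asymmetric, nonconvex or dependent on location. This differs from the case $k=1$, where every squared norm works. We also compute the factor by which exactness fails for an arbitrary squared norm.

Theorem \ref{Thm-All} lists all exact criteria for the cost $\|x-x'\|^p$, for any norm and any $k$. When $p>1$, the only assumption on the criterion is continuity. The list depends on the norm only through whether the $q$-th power of the dual norm is a polynomial, where $1/p+1/q=1$. To our knowledge the classification is new even for $k=1$.

In both theorems sufficiency follows from a short duality argument. The main work lies in the converses.

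\section{Exactness: Intuition and Interpretations}

This section is informal and is not used in the proofs. Regard $\rho$ as a function of the random residual $W$, and let the random vector $U$ be its gradient. Moving $X$ by a small $\Delta$ changes the criterion by about $-\E[(BU)^T\Delta]$. Under the budget $\E\|\Delta\|^p\le\delta$, the largest change is
\begin{equation}\label{Slope}
\delta^{1/p}\big(\E\|BU\|_*^q\big)^{1/q}.
\end{equation}
Exactness requires that this number does not depend on the data.

If $k=1$, then \eqref{Slope} factors, and it suffices that $U$ has constant $L^q$ norm. The square root in square-root regression has this effect, since it makes $U$ the standardized residual. If $k\ge2$ and $p=2$, matrices $B$ of rank one force the whole matrix $\E[UU^T]$ to be constant. This suggests a criterion whose gradient is the whitened residual.

Even then, $\E\|BU\|_*^2$ need not be determined by $\E[UU^T]$. Take $B=I_2$ and let the dual norm be $\ell_1$. If $U$ is uniform on $\{(\sqrt2,0),(0,\sqrt2)\}$, then $\E\|U\|_1^2=2$. If $U$ is uniform on $\{(1,1),(1,-1)\}$, then $\E\|U\|_1^2=4$. In both cases $\E[UU^T]=I_2$. A Mahalanobis norm cannot distinguish the two laws, because its square is a quadratic form.

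\section{Background on Optimal Transport and Maximal Correlation}

\subsection{Transport balls and criteria}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary norm on $\R^d$, and $\|\cdot\|_*$ for its dual. Throughout, $1\le p<\infty$ and $1/p+1/q=1$. For random $\Delta\in\R^d$ we put $\|\Delta\|_{L^p}=(\E\|\Delta\|^p)^{1/p}$.

Random vectors are defined on an uncountable product of copies of $[0,1]$ with Lebesgue measure. Each of them depends on countably many coordinates, so an independent uniform variable is always available. This gives the \emph{transfer property}: for any $Z$ and any joint law whose first marginal is the law of $Z$, there is a $Z'$ such that $(Z,Z')$ has that joint law. A random vector is \emph{empirical} if it is uniformly distributed on a finite list, with repetitions allowed. Empirical vectors are dense in $L^p$. A vector $U$ is \emph{isotropic} if $\E[UU^T]$ is the identity.

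A \emph{cost} is a lower semicontinuous function $c:\R^d\times\R^d\to[0,\infty)$ with $c(x,x)=0$. As in Blanchet et al.\ (2017), changing the response has infinite cost. Optimal couplings exist, so if $(X,Y)\sim P_n$, the ball in \eqref{DRO} consists of the laws of $(X+\Delta,Y)$ with $\E\,c(X,X+\Delta)\le\delta$. We write $\rho(W)$ for the criterion evaluated at the law of $W$. With $W=Y-B^TX$,
\begin{equation}\label{Gap}
G(B,\delta;P_n)=\sup\big\{\rho(W-B^T\Delta):\E\,c(X,X+\Delta)\le\delta\big\}-\rho(W).
\end{equation}
Continuity and convexity of $\rho$ refer to the map $W\mapsto\rho(W)$ on $L^p$.

\subsection{Maximal correlation and signatures}\label{Sec-Sig}
Let $\mathcal P_q$ be the set of laws of $\R^k$-valued vectors in $L^q$. For $\mu\in\mathcal P_q$ and $W\in L^p$, the \emph{maximal correlation} is
\[
C_\mu(W)=\sup\{\E[U^TW]:U\sim\mu\}.
\]
It depends only on the law of $W$. Law-invariant convex risk measures of random vectors are known to be envelopes
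\begin{equation}\label{Envelope}
\rho(W)=\sup_{\mu\in\mathcal M}\{C_\mu(W)-\alpha(\mu)\},\qquad
\emptyset\ne\mathcal M\subset\mathcal P_q,\quad\alpha:\mathcal M\to\R;
\end{equation}
see R\"uschendorf (2006) and Ekeland et al.\ (2012). For $U\sim\mu$ we define
\[
R_\mu(B)=\big(\E\|BU\|_*^q\big)^{1/q},
\]
with the essential supremum if $q=\infty$. Given $p$ and the norm, the \emph{signature} of $\mu$ is the following object.
\begin{itemize}
\item[(S1)] If $p=1$, it is the convex hull $K_\mu$ of $\supp\mu\cup(-\supp\mu)$.
\item[(S2)] If $p>1$ and $\|\cdot\|_*^q$ is a polynomial, which forces $q$ to be an even integer, it is the moment tensor $\E[U^{\otimes q}]$.
\item[(S3)] Otherwise, it is the even measure $\sigma_\mu$ on the unit sphere of $\R^k$ given by
\[
\int f\,d\sigma_\mu=\tfrac12\,\E\Big[|U|^q\big(f(U/|U|)+f(-U/|U|)\big);\,U\ne0\Big].
\]
\end{itemize}
For $p=2$, case (S2) occurs precisely for Mahalanobis norms. Another instance of (S2) is the $\ell_{4/3}$ norm with $p=4/3$.

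\subsection{Distance from a Euclidean norm}\label{Sec-BM}
Let $F\ne\{0\}$ be a subspace of $(\R^d,\|\cdot\|_*)$. Its Banach--Mazur distance to Euclidean space, $\bmd(F)$, is the least $\kappa$ for which some inner product norm $|\cdot|_F$ satisfies $|v|_F\le\|v\|_*\le\kappa|v|_F$ on $F$. Every $m$-dimensional subspace of $\ell_r$ has $\bmd(F)\le m^{|1/2-1/r|}$. This is due to Lewis (1978) for $1<r<\infty$, and follows from John (1948) for $r\in\{1,\infty\}$.

\section{Cost Selection and Adaptive Regularization with Several Responses}

The multivariate square-root criterion is
\[
T(W)=\tr\big[(\E[WW^T])^{1/2}\big],
\]
with $T(W)=\infty$ if $W\notin L^2$. Under $P_n$ it equals $n^{-1/2}\|\mathbf Y-\mathbf XB\|_{\rm nuc}$. Here $\mathbf X$ and $\mathbf Y$ are the data matrices, and $\|\cdot\|_{\rm nuc}$ is the sum of the singular values. Put $\|B\|_{\Lambda^{-1}}=(\tr B^T\Lambda^{-1}B)^{1/2}$. The next result is proved in Appendix \ref{App-A}.

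\begin{theorem}[DRO Representation and Uniqueness of the Mahalanobis Cost]\label{Thm-Cost}
Let $\rho=T$.
\begin{itemize}
\item[(a)] If $c(x,x')=\|x-x'\|_\Lambda^2$ with $\Lambda$ positive definite, then for every $k$, every data set, every $B$ and every $\delta>0$,
\begin{equation}\label{Rep}
\max_{P:\,D_c(P,P_n)\le\delta}T_P(Y-B^TX)=\frac1{\sqrt n}\|\mathbf Y-\mathbf XB\|_{\rm nuc}+\sqrt\delta\,\|B\|_{\Lambda^{-1}}.
\end{equation}
\item[(b)] Let $k\ge2$, and let $c$ be any cost for which $(T,c)$ is exact. Then there is a positive definite $\Lambda$ such that $c(x,x')=\|x-x'\|_\Lambda^2$ for all $x,x'$.
\item[(c)] Let $c(x,x')=\|x-x'\|^2$. The least $\kappa\ge1$ for which some finite function $R$ satisfies
\begin{equation}\label{Approx}
R(B,\delta)\le G(B,\delta;P_n)\le\kappa R(B,\delta)\quad\text{for all }P_n,\ B,\ \delta
\end{equation}
is $\sup\{\bmd(F):1\le\dim F\le k\}$. For the $\ell_r$ norm, $1\le r\le\infty$, it equals $\min(k,d)^{|1/2-1/r|}$.
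\end{itemize}
\end{theorem}

Taking $k=1$ in (a) and minimizing over $B$ gives the regression identity of Blanchet et al.\ (2017). Since (a) holds for every $\Lambda$, this matrix may be learned from the data. That paper also uses costs $\|\Phi(x)-\Phi(x')\|_\Lambda^2$ with a nonlinear feature map $\Phi$. By (b), such a cost is exact for $T$ with $k\ge2$ only if it is already a Mahalanobis cost in $x$.

The theorem also shows that selecting the cost yields penalties which no fixed cost yields. Let $B_{j\cdot}$ be the rows of $B$. The following identities are familiar in multi-task learning (Argyriou et al., 2008):
\[
\inf_{\substack{\Lambda\succ0\text{ diagonal}\\ \tr\Lambda=1}}\|B\|_{\Lambda^{-1}}=\sum_{j=1}^d|B_{j\cdot}|,
\qquad
\inf_{\substack{\Lambda\succ0\\ \tr\Lambda=1}}\|B\|_{\Lambda^{-1}}=\|B\|_{\rm nuc}.
\]
Both lower bounds are Cauchy--Schwarz inequalities. They are approached as $t\downarrow0$ by $\Lambda$ proportional to $\mathrm{diag}(|B_{j\cdot}|+t)$ and to $(BB^T)^{1/2}+tI$, respectively. Taking these infima in \eqref{Rep} gives the group Lasso and nuclear norm objectives studied by Molstad (2022). If $k,d\ge2$, neither penalty obeys the parallelogram law. By (a) and (b), neither is then the penalty of $(T,c)$ for any fixed cost $c$.

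\section{Classification of Exact Criteria}

We now fix the cost and let the criterion vary.

\begin{theorem}[All Criteria with a DRO Representation]\label{Thm-All}
Let $c(x,x')=\|x-x'\|^p$ with $1\le p<\infty$, and let $d,k\ge1$. Let $\rho$ be a real-valued continuous criterion on $L^p$. If $p=1$, assume also that $\rho$ is convex. Then $(\rho,c)$ is exact if and only if $\rho$ has a representation \eqref{Envelope} in which all members of $\mathcal M$ have the same signature. In that case
\[
R(B,\delta)=\delta^{1/p}R_\mu(B)\quad\text{for every }\mu\in\mathcal M.
\]
In particular, every exact criterion with $p>1$ is convex.
\end{theorem}

The proof is in Appendix \ref{App-B}. Each $C_\mu$ is exact for every norm, so the attainable penalties are precisely the functions $\delta^{1/p}R_\mu$. If $q$ is not an even integer, the class of exact criteria is the same for all norms. If $p=2$, there are just two classes, one for Mahalanobis norms and one for all other norms. The first contains the second, and $T$ shows that the inclusion is strict when $k\ge2$.

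The logistic identity of Blanchet et al.\ (2017) is an instance of (S1). For labels $Y_i\in\{-1,1\}$, replace $(X_i,Y_i)$ by $(Y_iX_i,0)$. Transport costs are unchanged, and the logistic risk becomes $\E\log(1+e^W)$. We have
\[
\log(1+e^w)=\max_{0\le u\le1}\{uw-h(u)\},\qquad h(u)=u\log u+(1-u)\log(1-u).
\]
Setting the maximizer equal to $1$ on an event of small probability changes the expectation arbitrarily little. Hence \eqref{Envelope} holds with $\alpha(\mu)=\int h\,d\mu$ and with $\mathcal M$ the laws on $[0,1]$ whose support contains $1$. All of them have signature $[-1,1]$, and the penalty is $\delta\|\beta\|_*$.

Convexity cannot be dropped when $p=1$. Let $\ell$ be nonconvex and $1$-Lipschitz, with $\ell(w)/w\to1$ as $w\to\infty$. Moving a small mass far away shows that $\E\,\ell(W)$ is exact, as in Gao et al.\ (2024), whereas every envelope \eqref{Envelope} is convex.

Finally, Theorem \ref{Thm-All} shows that the choice of $T$ in Theorem \ref{Thm-Cost} was forced.

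\begin{corollary}\label{Cor}
Let $c(x,x')=\|x-x'\|^p$ with $2\le p<\infty$. Let $\rho$ be a nonconstant continuous criterion that depends only on $\E[WW^T]$. Then $(\rho,c)$ is exact if and only if all of the following hold:
\begin{itemize}
\item[(i)] $p=2$;
\item[(ii)] $\rho(W)=a+T(A^TW)$ for some $a\in\R$ and $A\in\R^{k\times m}$ of rank $m\ge1$;
\item[(iii)] $m=1$, or the norm is a Mahalanobis norm.
\end{itemize}
\end{corollary}

For example, when $k\ge2$ the criterion $(\E|W|^2)^{1/2}$ is exact for none of these costs.

\section{Conclusion and Discussion}

With one response, the Mahalanobis cost is one of many that turn square-root regression into a regularized problem. With several responses it is the only one, and the error for another squared norm is measured by the distance of that norm from a Euclidean one. For powers of a norm, exactness amounts to a single constraint on the dual representation of the criterion. We have not classified nonconvex criteria at $p=1$, or general criteria under costs that are not powers of a norm. The statistical choice of $\Lambda$ and $\delta$ in \eqref{Rep} is also left for further work.

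\appendix
\section{Proof of Theorem \ref{Thm-Cost}}\label{App-A}

We need three lemmas. The first is the interchange of suprema commonly used for scalar risk measures; compare Righi (2024).

\begin{lemma}\label{Lem-Swap}
If $\rho$ has the form \eqref{Envelope}, then for $W\in L^p$ and $\varepsilon>0$,
\[
\sup_{\|\Delta\|_{L^p}\le\varepsilon}\rho(W-B^T\Delta)=\sup_{\mu\in\mathcal M}\{C_\mu(W)-\alpha(\mu)+\varepsilon R_\mu(B)\}.
\]
\end{lemma}

\begin{proof}
The left side is the supremum of $\E[U^TW]-\alpha(\mu)-\E[(BU)^T\Delta]$ over $\mu\in\mathcal M$, $U\sim\mu$ and $\Delta$. Maximize over $\Delta$ first, using the duality of $L^p$ and $L^q$.
\end{proof}

\begin{lemma}\label{Lem-T}
{\rm(i)} For $W\in L^2$, $T(W)=\max\{\E[U^TW]:U\text{ isotropic}\}$.

{\rm(ii)} Suppose that $\E[uu^T]$ is a nonzero orthogonal projection, and that $H\in L^2$ takes values in its range. Then for $s>0$,
\[
0\le T(su+H)-T(su)-\E[u^TH]\le\frac{\E|H|^2}{2s}.
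\]
\end{lemma}

\begin{proof}
(i) After a rotation, $\E[WW^T]=\mathrm{diag}(\lambda_j)$. For isotropic $U$ we have $\E[U_jW_j]\le\sqrt{\lambda_j}$. For equality, take $U_j=W_j/\sqrt{\lambda_j}$ when $\lambda_j>0$, and let the other $U_j$ be independent random signs, independent of $W$.

(ii) The vector $u$ also takes values in the range of the projection. Identify this range with $\R^m$. Then $u$ is isotropic and $T(su)=sm$, so (i) gives the lower bound. For $Z=su+H$,
\[
T(Z)\le(m\,\E|Z|^2)^{1/2}\le\frac{sm}2+\frac{\E|Z|^2}{2s}=sm+\E[u^TH]+\frac{\E|H|^2}{2s}.\qedhere
\]
\end{proof}

The third lemma is a form of a criterion of Lindenstrauss and Pe{\l}czy\'nski (1968). We include the proof for completeness.

\begin{lemma}\label{Lem-LP}
Suppose that $\sum_i\|v_i\|_*^2\le\kappa^2\sum_j\|v_j'\|_*^2$ for all finite lists in $F$ with $\sum_iv_iv_i^T=\sum_jv_j'v_j'^T$. Then $\bmd(F)\le\kappa$.
\end{lemma}

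\begin{proof}
On the span of $\{vv^T:v\in F\}$ define
\[
\psi(S)=\inf\Big\{\kappa^2\sum_j\|v_j'\|_*^2-\sum_i\|v_i\|_*^2:\ S=\sum_jv_j'v_j'^T-\sum_iv_iv_i^T\Big\},
\]
with all vectors in $F$. By hypothesis $\psi(0)=0$. Joining a decomposition of $S$ to a fixed decomposition of $-S$ shows that $\psi(S)>-\infty$. Thus $\psi$ is finite and sublinear, and the Hahn--Banach theorem gives a linear $L\le\psi$. Evaluating at $\pm vv^T$ gives $\|v\|_*^2\le L(vv^T)\le\kappa^2\|v\|_*^2$. Take $|v|_F^2=L(vv^T)/\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-Cost}(a)]
For isotropic $U$ we have $\E\|BU\|_{\Lambda^{-1}}^2=\tr B^T\Lambda^{-1}B$. Lemmas \ref{Lem-Swap} and \ref{Lem-T}(i) give \eqref{Rep}. For $B\ne0$ the maximum is attained at $\Delta=-\sqrt\delta\,\Lambda^{-1}BU/\|B\|_{\Lambda^{-1}}$, where $U$ is a maximizer in Lemma \ref{Lem-T}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-Cost}(b)]
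Fix $x$. Put $c_x(h)=c(x,x+h)$ and $\mathcal F_\delta=\{\Delta:\E\,c_x(\Delta)\le\delta\}$. A data set with all $X_i=x$ can have any empirical residual $W$. Hence
\begin{equation}\label{A0}
\sup_{\Delta\in\mathcal F_\delta}T(W-B^T\Delta)=T(W)+R(B,\delta)\quad\text{for all empirical }W.
\end{equation}

\emph{Step 1: formulas for the penalty.} Let $r(\beta,\delta)=R(\beta e_1^T,\delta)$. Taking $W=0$ gives
\begin{equation}\label{A1}
r(\beta,\delta)=\sup_{\Delta\in\mathcal F_\delta}\big(\E(\beta^T\Delta)^2\big)^{1/2}.
\end{equation}
In particular $\mathcal F_\delta$ is bounded in $L^2$. Now take $W=-su$ in \eqref{A0} and let $s\to\infty$. The error in Lemma \ref{Lem-T}(ii) tends to zero uniformly over $\mathcal F_\delta$, so
\begin{align}
R(B,\delta)&=\sup_{\Delta\in\mathcal F_\delta}\E[(Bu)^T\Delta]&&\text{for empirical isotropic }u,\label{A2}\\
r(\beta,\delta)&=\sup_{\Delta\in\mathcal F_\delta}\E[\xi\,\beta^T\Delta]&&\text{for empirical scalar $\xi$ with }\E\xi^2=1.\label{A3}
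\end{align}
For \eqref{A3} we used $u=\xi e_1$ and $H=(\beta^T\Delta)e_1$.

\emph{Step 2: a squared norm lies below the cost.} In \eqref{A3}, take $\xi=\sqrt n\,1_A$ for an event $A$ of probability $1/n$. We may then set $\Delta=0$ off $A$. The problem becomes that of maximizing $n^{-1/2}\E[\beta^T\Delta\mid A]$ subject to $\E[c_x(\Delta)\mid A]\le n\delta$. Comparison with the case $\xi=1$ gives $r(\beta,n\delta)=\sqrt n\,r(\beta,\delta)$. Since $r$ is nondecreasing in $\delta$, it follows that
\[
r(\beta,\delta)=\sqrt\delta\,N(\beta),\qquad N(\beta):=r(\beta,1).
\]
By \eqref{A1}, $N$ is a seminorm. It is a norm, because $\beta1_A\in\mathcal F_1$ when $A$ has small positive probability. It does not depend on $x$, because $R$ does not. Let $\|\cdot\|$ be the norm whose dual is $N$. Taking $\Delta=h$ constant in \eqref{A1} and letting $\delta\downarrow c_x(h)$ gives $|\beta^Th|\le N(\beta)c_x(h)^{1/2}$. Thus $c_x(h)\ge\|h\|^2$.

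\emph{Step 3: points of equality.} For $\beta\ne0$ consider
\begin{align*}
f(h)&=c_x(h)-2\beta^Th+N(\beta)^2\\
&=\big[c_x(h)-\|h\|^2\big]+2\big[\|h\|N(\beta)-\beta^Th\big]+\big[\|h\|-N(\beta)\big]^2.
\end{align*}
The three terms are nonnegative, and $f$ is lower semicontinuous and coercive. By \eqref{A3} with $\xi=1$ and $\delta=N(\beta)^2$, we have $\inf_{\mathcal F_\delta}\E f(\Delta)=0$. So $f$ vanishes at some point $h(\beta)$, where
\begin{equation}\label{A4}
c_x(h(\beta))=\|h(\beta)\|^2=\beta^Th(\beta)=N(\beta)^2.
\end{equation}
With $h(0)=0$, this also holds for $\beta=0$.

\emph{Step 4: the norm is Euclidean.} Let $u$ be empirical and isotropic, and let $B\ne0$. By \eqref{A2}, Step 2 and the Cauchy--Schwarz inequality, $R(B,1)\le(\E N(Bu)^2)^{1/2}$. By \eqref{A4}, equality is attained at $\Delta=h(tBu)$ with $t=(\E N(Bu)^2)^{-1/2}$. Taking $u$ uniform on $\sqrt k\,v_1,\dots,\sqrt k\,v_k$ gives
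\[
\sum_{i=1}^kN(Bv_i)^2=R(B,1)^2\quad\text{for every orthonormal basis }(v_i).
\]
Let $B$ have columns $\beta,\gamma,0,\dots,0$. Compare the standard basis with the basis in which $e_1,e_2$ are replaced by $(e_1\pm e_2)/\sqrt2$. This gives the parallelogram law for $N$. Hence $N=\|\cdot\|_{\Lambda^{-1}}$ and $\|\cdot\|=\|\cdot\|_\Lambda$ for a positive definite $\Lambda$.

By \eqref{A4}, $\|h(\beta)-\Lambda^{-1}\beta\|_\Lambda^2=0$. So $h(\beta)$ ranges over all of $\R^d$, and \eqref{A4} gives $c_x=\|\cdot\|_\Lambda^2$. The point $x$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-Cost}(c)]
Put $R(0,\delta)=0$. For $B\ne0$, let $F$ be the range of $B$, take $|\cdot|_F$ attaining $\bmd(F)$, and put $R(B,\delta)^2=\delta\sum_j|Be_j|_F^2$. This equals $\delta\,\E|BU|_F^2$ for every isotropic $U$. Lemmas \ref{Lem-Swap} and \ref{Lem-T}(i) give $R\le G\le\bmd(F)R$. So the stated factor is achieved.

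Conversely, assume \eqref{Approx} and let $1\le\dim F\le k$. Take two lists in $F$ with $\sum v_iv_i^T=\sum v_j'v_j'^T=S$. We may assume $S\ne0$. Write $S=B_0B_0^T$, where $B_0\in\R^{d\times m}$ has rank $m\le k$, and let $B=(B_0,0)\in\R^{d\times k}$. Each $v_i$ lies in the range of $S$, so $v_i=B_0z_i$ with $\sum z_iz_i^T=I_m$. Regard the $z_i$ as vectors in $\R^k$, append $e_{m+1},\dots,e_k$, and multiply every entry by the square root of the length of the list. A vector $u$ uniform on this list is isotropic, and $\E\|Bu\|_*^2=\sum\|v_i\|_*^2$.

Consider data sets with residual $-su$. By Lemma \ref{Lem-T}(ii), as $s\to\infty$,
\[
G(B,1;P_n)\to\sup_{\|\Delta\|_{L^2}\le1}\E[(Bu)^T\Delta]=\Big(\sum_i\|v_i\|_*^2\Big)^{1/2}.
\]
This limit lies in $[R(B,1),\kappa R(B,1)]$. The same holds for the list $(v_j')$, with the same $B$. Lemma \ref{Lem-LP} now gives $\bmd(F)\le\kappa$.

For the $\ell_r$ norm the dual is $\ell_{r'}$, and $|1/2-1/r'|=|1/2-1/r|$. The upper bound is the one quoted in Section \ref{Sec-BM}. For the lower bound let $m=\min(k,d)$. Apply the preceding comparison, in both directions, to $e_1,\dots,e_m$ and to the $2^m$ vectors $2^{-m/2}\sum_{i\le m}\pm e_i$. The two sums of squared norms are $m$ and $m^{2/r'}$, so $\kappa^2\ge m^{|1-2/r'|}$.
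\end{proof}

\section{Proofs of Theorem \ref{Thm-All} and Corollary \ref{Cor}}\label{App-B}

We first determine what the penalty $R_\mu$ reveals about $\mu$. The proof uses the classical raising and lowering operators for $SL_2(\R)$, which go back to Bargmann (1947).

\begin{lemma}\label{Lem-Sig}
For $\mu,\nu\in\mathcal P_q$, we have $R_\mu=R_\nu$ if and only if $\mu$ and $\nu$ have the same signature.
\end{lemma}

\begin{proof}
Fix $b$ with $\|b\|_*=1$. In case (S1), $R_\mu(B)=\max_{u\in K_\mu}\|Bu\|_*$, and $a\mapsto R_\mu(ba^T)$ is the support function of $K_\mu$. In case (S2), $\|Bu\|_*^q$ is a homogeneous polynomial of degree $q$ in $u$, so the tensor determines $R_\mu$. Conversely, $R_\mu(ba^T)^q=\E(a^TU)^q$ determines the tensor.

In case (S3), put $g=\|\cdot\|_*^q$, so that $R_\mu(B)^q=\int g(Bu)\,d\sigma_\mu(u)$. It remains to show that a finite even signed measure $\tau$ on the sphere vanishes if $\int g(Bu)\,d\tau(u)=0$ for all $B$.

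\emph{Step 1: density in the plane.} Let $\mathcal H$ be the space of continuous $f:\R^2\to\mathbb C$ with $f(tu)=|t|^qf(u)$ for all real $t$, with the supremum norm on the unit circle. Let $\mathcal V$ be the closed span of the functions $u\mapsto g(Au)$, $A\in\R^{d\times2}$. We claim that $\mathcal V=\mathcal H$.

The space $\mathcal V$ is invariant under complex conjugation and under composition with linear maps of $\R^2$. In polar coordinates let $\phi_m=r^qe^{im\theta}$ for even $m$, and let $J=\{m:\phi_m\in\mathcal V\}$. Then $J=-J$. Averaging over rotations shows that $m\in J$ whenever some member of $\mathcal V$ has a nonzero $m$-th Fourier coefficient on the circle. In particular $J\ne\emptyset$.

Let $m\in J$ and let $L$ be a real $2\times2$ matrix. Since $\phi_m$ is smooth away from the origin, $(\phi_m\circ e^{tL}-\phi_m)/t$ converges in $\mathcal H$ as $t\to0$. Hence $u_j\partial_l\phi_m\in\mathcal V$ for $j,l\in\{1,2\}$. With $z=u_1+iu_2$, the operator $z\partial_{\bar z}=\frac12e^{2i\theta}(r\partial_r+i\partial_\theta)$ is a complex linear combination of the $u_j\partial_l$, and
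\[
z\partial_{\bar z}\,\phi_m=\tfrac12(q-m)\,\phi_{m+2}.
\]
So $m+2\in J$ if $m\ne q$. By symmetry, $m-2\in J$ if $m\ne-q$. If $q$ is not an even integer, this gives $J=2\mathbb Z$.

Suppose that $q$ is an even integer. For $|m|\le q$, the function $\phi_m=z^{(q+m)/2}\bar z^{(q-m)/2}$ is a polynomial. If $J\subset[-q,q]$, then every $g(Au)$ is a polynomial of degree at most $q$, and so is the restriction of $g$ to every affine line. Lagrange interpolation in each coordinate then makes $g$ a polynomial, contrary to (S3). Hence $J$ contains some $m>q$. The two rules above put all even integers $\ge-q$ in $J$, and symmetry gives $J=2\mathbb Z$ again.

In both cases, density of trigonometric polynomials gives $\mathcal V=\mathcal H$.

\emph{Step 2: Fourier uniqueness.} Fix $a\in\R^k$ and a coordinate $j$. For $f=g(A\,\cdot)$, the function $u\mapsto f(a^Tu,u_j)$ has the form $g(Bu)$. By Step 1, $\int f(a^Tu,u_j)\,d\tau=0$ for every $f\in\mathcal H$. Choose $f(s,t)=|t|^qe^{is/t}$, with $f(s,0)=0$. Since $a$ is arbitrary, the image of $|u_j|^q\tau$ under $u\mapsto u/u_j$ has zero Fourier transform, and therefore vanishes. On $\{u_j\ne0\}$ this map identifies only antipodal points of the sphere. As $\tau$ is even, it vanishes on $\{u_j\ne0\}$. These sets cover the sphere.
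\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-All}]
Sufficiency and the formula for the penalty follow from Lemmas \ref{Lem-Swap} and \ref{Lem-Sig}. For necessity, put $r(B,\varepsilon)=R(B,\varepsilon^p)$ and $r(B,0)=0$. Exactness says that
\begin{equation}\label{B0}
\sup_{\|\Delta\|_{L^p}\le\varepsilon}\rho(W+B^T\Delta)=\rho(W)+r(B,\varepsilon)
\end{equation}
for every empirical $W$.

\emph{Step 1: the penalty is linear in $\varepsilon$.} The function $r(B,\cdot)$ is nondecreasing. It tends to $0$ at $0$, by continuity of $\rho$ at $W=0$. By density and continuity, $\rho(W+B^T\Delta)\le\rho(W)+r(B,\|\Delta\|_{L^p})$ for all $W\in L^p$.

Fix $b$ with $\|b\|_*=1$. For $B=be_j^T$, the perturbations $B^T\Delta$ in \eqref{B0} are exactly the vectors $ve_j$ with $v$ scalar and $\|v\|_{L^p}\le\varepsilon$. Changing one coordinate at a time gives
\[
|\rho(W+H)-\rho(W)|\le\sum_{j=1}^kr(be_j^T,\|H_j\|_{L^p}).
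\]
So $\rho$ is uniformly continuous. Both sides of \eqref{B0} are then continuous in $W$, and \eqref{B0} holds for all $W\in L^p$.

The ball of radius $\varepsilon+\varepsilon'$ is the sum of the balls of radii $\varepsilon$ and $\varepsilon'$. Applying \eqref{B0} twice shows that $r(B,\cdot)$ is additive. Being monotone, it has the form $r(B,\varepsilon)=\varepsilon R(B)$. With $N_j=R(be_j^T)$ we obtain
\begin{equation}\label{B1}
|\rho(W+H)-\rho(W)|\le\sum_jN_j\|H_j\|_{L^p}.
\end{equation}
By \eqref{B0} at $W=0$ and \eqref{B1}, $R(B)$ is positively homogeneous and continuous in $B$.

\emph{Step 2: convexity for $p>1$.} We adapt the usual argument for Busemann functions, which compares with a distant point. Let $s=\min(p,q)>1$ and $s'=\max(p,q)$. The inequalities of Clarkson (1936) state that
\[
\|v+h\|_{L^p}^{s'}+\|v-h\|_{L^p}^{s'}\le2\big(\|v\|_{L^p}^s+\|h\|_{L^p}^s\big)^{s'/s}.
\]
Hence $\|v+h\|_{L^p}+\|v-h\|_{L^p}\le2(\|v\|_{L^p}^s+\|h\|_{L^p}^s)^{1/s}$.

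Fix $W,H\in L^p$ and $t>0$. Applying \eqref{B0} to each coordinate in turn yields $V$ with $\|V_j\|_{L^p}\le t$ for all $j$ and
\[
\rho(W+V)\ge\rho(W)+t\sum_jN_j-1/t.
\]
By \eqref{B1}, $\rho(W\pm H)\ge\rho(W+V)-\sum_jN_j\|V_j\mp H_j\|_{L^p}$. Adding these two bounds gives
\[
\rho(W+H)+\rho(W-H)-2\rho(W)\ge-\frac2t-2\sum_jN_j\Big[\big(t^s+\|H_j\|_{L^p}^s\big)^{1/s}-t\Big].
\]
The right side tends to $0$ as $t\to\infty$. So $\rho$ is midpoint convex and, being continuous, convex.

\emph{Step 3: a subgradient that realizes the penalty for every $B$.} Now $\rho$ is convex and continuous for every $p\ge1$, so it has a subgradient in $L^q$ at each point. If $U\sim\mu$ is a subgradient at some point, then \eqref{B0} gives $\E[(BU)^T\Delta]\le R(B)$ whenever $\|\Delta\|_{L^p}\le1$. Thus
\begin{equation}\label{B2}
R_\mu(B)\le R(B)\quad\text{for all }B.
\end{equation}

Fix $W_0\in L^p$ and $\eta>0$. Take a countable dense subset of the unit ball of $\R^{d\times k}$, and list it as $B_1,B_2,\dots$ with each member occurring infinitely often. Put $\varepsilon_i=\eta2^{-i}$. Using \eqref{B0}, choose successively $\Delta_i$ with $\|\Delta_i\|_{L^p}\le\varepsilon_i$ such that $W_i=W_{i-1}+B_i^T\Delta_i$ satisfies
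\begin{equation}\label{B3}
\rho(W_i)-\rho(W_{i-1})\ge\varepsilon_i\big(R(B_i)-2^{-i}\big).
\end{equation}
The sequence converges in $L^p$ to some $W_\infty$. Let $U\sim\mu$ be a subgradient at $W_\infty$. For each $j\ge1$,
\begin{align*}
\sum_{i\ge j}\varepsilon_i\big(R(B_i)-2^{-i}\big)&\le\rho(W_\infty)-\rho(W_{j-1})\\
&\le\E[U^T(W_\infty-W_{j-1})]\le\sum_{i\ge j}\varepsilon_iR_\mu(B_i).
\end{align*}
By \eqref{B2}, all the differences $R(B_i)-R_\mu(B_i)$ are nonnegative. Keeping only the one with $i=j$ gives
\[
0\le R(B_j)-R_\mu(B_j)\le\varepsilon_j^{-1}\sum_{i\ge j}\varepsilon_i2^{-i}=\tfrac43\,2^{-j}.
\]
Each member of the dense set occurs with arbitrarily large $j$, so $R_\mu=R$ on that set. By continuity and homogeneity, $R_\mu=R$ everywhere.

\emph{Step 4: the representation.} For $\nu\in\mathcal P_q$ define
\begin{equation}\label{B4}
\alpha(\nu)=\sup_{Z\in L^p}\{C_\nu(Z)-\rho(Z)\}=\sup_{Z\in L^p}\{\E[U'^TZ]-\rho(Z)\},
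\end{equation}
where $U'$ is any fixed vector with law $\nu$. The second equality follows from the transfer property, since $\rho$ depends only on laws. Let $\mathcal M=\{\nu:\alpha(\nu)<\infty,\ R_\nu=R\}$. By definition, $\rho\ge C_\nu-\alpha(\nu)$ for all $\nu\in\mathcal M$.

The law $\mu$ of Step 3 has $\alpha(\mu)=\E[U^TW_\infty]-\rho(W_\infty)$, so it belongs to $\mathcal M$. By \eqref{B3} and the bound $\E[U^T(W_\infty-W_0)]\le\sum_i\varepsilon_iR(B_i)$,
\[
C_\mu(W_0)-\alpha(\mu)\ge\rho(W_\infty)-\E[U^T(W_\infty-W_0)]\ge\rho(W_0)-\eta/3.
\]
Since $W_0$ and $\eta$ were arbitrary, \eqref{Envelope} holds. By Lemma \ref{Lem-Sig}, all members of $\mathcal M$ have the same signature.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Let $A\in\R^{k\times m}$ have rank $m$. The vectors $U$ with $\E[UU^T]=AA^T$ are exactly the vectors $AU_0$ with $U_0$ isotropic in $\R^m$. By Lemma \ref{Lem-T}(i),
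\begin{equation}\label{B5}
T(A^TW)=\max\{\E[U^TW]:\E[UU^T]=AA^T\}.
\end{equation}
Under (i) and (iii), the laws of these $U$ all have the same signature. Theorem \ref{Thm-All} then gives sufficiency.

Conversely, let $\rho(W)=f(\E[WW^T])$ be exact. Let $Z$ be a vector of independent random signs. Then $f(S)=\rho(S^{1/2}Z)$, so $f$ is continuous on the positive semidefinite cone.

Suppose that $p>2$, and fix $S$. Put $W_n=\sqrt n\,1_{E_n}S^{1/2}Z$, where $E_n$ is independent of $Z$ and has probability $1/n$. Then $\E[W_nW_n^T]=S$, and $W_n\to0$ in $L^q$ because $q<2$. Uniformly over $\|v\|_{L^p}\le\varepsilon$, the second moment matrix of $W_n+ve_j$ is therefore $S+\E[v^2]e_je_j^T+o(1)$. Passing to the limit in \eqref{B0} gives
\[
\max_{0\le t\le\varepsilon^2}f(S+te_je_j^T)=f(S)+\varepsilon N_j\quad\text{for all }S\text{ and }\varepsilon.
\]
Applying this twice with $\varepsilon=1$, and once with $\varepsilon=\sqrt2$, gives $2N_j=\sqrt2N_j$. So all $N_j$ vanish, and \eqref{B1} makes $\rho$ constant. This contradiction proves (i).

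Now take $\mathcal M$ and $\alpha$ from Step 4 above. Since $p=2$, the signature determines the second moment matrix, so all members of $\mathcal M$ share one such matrix $Q$. Any two vectors with second moment matrix $Q$ are related by an orthogonal operator on scalar $L^2$, applied to each coordinate. Such operators preserve $\rho$. By \eqref{B4}, $\alpha$ takes a single finite value $-a$ on all laws with second moment matrix $Q$. Then \eqref{B4} gives $\rho(W)\ge a+\E[U^TW]$ whenever $\E[UU^T]=Q$, and \eqref{Envelope} shows that $\rho(W)$ is the supremum of these bounds. As $\rho$ is nonconstant, $Q=AA^T$ with $A$ of full column rank $m\ge1$. Now \eqref{B5} gives (ii).

Finally, $A^TW$ ranges over all empirical vectors in $\R^m$ as $W$ ranges over empirical vectors in $\R^k$, and $BA$ ranges over $\R^{d\times m}$. Hence $(T,c)$ is exact with $m$ responses, and Theorem \ref{Thm-Cost}(b) gives (iii).
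\end{proof}

\end{document}
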